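# Rescaling Beats Line Search for Sufficient Decrease in Stochastic Variance Reduced Gradient Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

A stochastic variance reduced gradient (SVRG) step may increase the objective. A method that can search the objective may prevent this by choosing its step size, or by rescaling stored vectors, as in the SVRG-SD algorithm of Shang et al. We prove that these remedies differ by a polynomial factor. Consider $n$ convex $L$-smooth components and a minimizer at distance $R$. Every step-size rule that enforces sufficient decrease along SVRG directions, including exact line search, needs $\widetilde\Omega(n^{3/4}\sqrt{LR^2/\epsilon})$ component gradients to reach accuracy $\epsilon$. Rescaling three stored vectors enforces the same decrease with only $O(n\log\log n+\sqrt{nLR^2/\epsilon})$ gradients. The resulting algorithm covers Lasso, has no step size, and uses no problem constants. A variant attains the accelerated linear rate on smooth strongly convex problems.

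## 1 Introduction

SVRG [2] and its proximal variant [3] minimize an average of $n$ smooth convex functions by correcting stochastic gradients with an occasional full gradient. Accelerated variants such as Katyusha [4] and VRADA [5] nearly match the lower bounds for component oracles [6]. They need the smoothness constant, and their steps need not decrease the objective.

Shang et al. [1] proposed to scale the iterate by a coefficient obtained from a search on the full objective. They argued that no choice of step size can play this role, and reported good practical performance. However, the rates they state are not accelerated, and their method still needs a step size and a momentum weight.

**Challenges and Main Contributions.** A line search over signed steps also guarantees decrease, and it has the same kind of access to the objective. Is rescaling really more powerful? To answer this, we must rule out all step-size rules at once, and then find a rescaling that escapes the obstruction. Our contributions are as follows.

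- We prove a lower bound for all step-size rules with sufficient decrease. It holds for every sequence of samples, even if the rule knows the whole objective and may search over all past gradients between epochs.
- We propose SVRG with rescaling (SVRG-RS), which has sufficient decrease at every step and matches the gradient complexity of tuned VRADA. At $\epsilon=LR^2/n$, it needs $O(n\log\log n)$ gradients, whereas step-size rules need $\widetilde\Omega(n^{5/4})$.
- For smooth strongly convex (SC) problems with condition number $\kappa$, a variant needs $O((n+\sqrt{n\kappa})\log(1/\epsilon))$ gradients without knowing either curvature constant.
- For non-SC problems, $\lceil\sqrt n\rceil$ searches per epoch suffice. At high accuracy, this matches the order of the search count of Nemirovski's parameter-free method [9], with $\sqrt n$ times fewer component gradients.

Searches are exact and are counted separately from gradients. Section 3.3 discusses their cost.

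## 2 Preliminary and Related Work

### 2.1 Notations

We consider
$$\min_{x\in\mathbb R^d}F(x)=f(x)+r(x),\qquad f(x)=\frac1n\sum_{i=1}^nf_i(x).$$

**Assumption 1.** Each $f_i$ is convex and $L$-smooth. The function $r$ is finite, convex and positively homogeneous: $r(\theta x)=\theta r(x)$ for $\theta\ge0$. The sublevel sets of $F$ are bounded.

Any norm is an admissible $r$, and a ridge penalty can be included in the $f_i$. Boundedness serves only to ensure that the minima below are attained.

**Assumption 2.** $r\equiv0$ and $F$ is $\mu$-strongly convex. We write $\kappa=L/\mu$.

Let $x^*$ be a minimizer, $F^*=F(x^*)$ and $R=\|x^*\|$. All methods start at $0$. The point $\mathrm{prox}^r_\eta(y)$ minimizes $r(x)+\|x-y\|^2/(2\eta)$. Define
$$D(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle,\qquad Q(x,y)=\frac1{2Ln}\sum_{i=1}^n\|\nabla f_i(x)-\nabla f_i(y)\|^2.$$
Applying [18, Theorem 2.1.5] to each component gives
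$$Q(x,y)\le\min\{D(x,y),D(y,x)\}.\tag{1}$$

### 2.2 SVRG and Its Variants

In epoch $s$, SVRG computes $\tilde\mu=\nabla f(\tilde x^{s-1})$ at a snapshot $\tilde x^{s-1}$. It then takes $m$ steps with the estimator
$$\widetilde\nabla f_i(x)=\nabla f_i(x)-\nabla f_i(\tilde x^{s-1})+\tilde\mu.$$
SVRG-SD [1] also computes a scalar $\theta$ by minimizing $F(\theta x)$ plus a penalty on $(1-\theta)^2$, and feeds the scaled points into a momentum term. Its stated non-SC rate after $S$ epochs is $O(1/S)$.

The adaptive methods of [7, 8] avoid knowing $L$, but assume a bounded domain and tune a parameter to its diameter. Dubois-Taine et al. [7] also give an example where an Armijo search on the *sampled component* fails. Our lower bound concerns searches on the *full objective*.

### 2.3 Sufficient Decrease and Subspace Searches

Following [1], we measure decrease against differences of component gradients.

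**Definition 1.** For $\sigma\in(0,1]$, a move from $x$ to $x'$ has *$\sigma$-sufficient decrease* if
$$F(x')\le F(x)-\sigma Q(x,x').\tag{2}$$

When $r\equiv0$, inequality (1) shows that the standard rules satisfy (2).

- Exact line search, any shorter step, and rejection of the step all give $\langle\nabla f(x'),x-x'\rangle\ge0$. Hence $F(x)-F(x')\ge D(x,x')$, and $\sigma=1$ works.
- Armijo's condition with constant $c\in(0,1)$ reads $F(x)-F(x')\ge c\,[F(x)-F(x')+D(x',x)]$. Hence $\sigma=c$ works.
- The condition $F(x')\le F(x)-\delta\|x'-x\|^2$, of the type used in [13], gives $\sigma=\min\{1,2\delta/L\}$.

With full gradients, low-dimensional searches give acceleration without knowledge of $L$ [9, 10]. Drori and Taylor [11] developed the connection between such searches and tuned fixed-step methods, and Kuruzov et al. [12] study adaptation to $\mu$. Our upper bounds carry this approach over to finite sums. They also use the conic search of [14], regularized dual averaging [15] with gradient predictions [16], the Bregman variance bound of [4], the weight growth of [5], and parallel restarts [17].

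## 3 SVRG with Rescaling

### 3.1 Our Rescaling Technique

Given vectors $a_1,\dots,a_q$, a *rescaling step* solves
$$\min_{\theta_1,\dots,\theta_q\ge0}\ f\Big(\sum_j\theta_ja_j\Big)+\sum_j\theta_jr(a_j)\tag{3}$$
and returns $\sum_j\theta_ja_j$. Our list always contains the previous iterate $x_{k-1}$ and the snapshot. This has the following consequence, proved in Appendix A.

**Property 1.** The returned point $x_k$ satisfies
$$F(x_k)\le F(x_{k-1})-Q(x_{k-1},x_k),\qquad F(x_k)\le F(\tilde x^{s-1})-Q(\tilde x^{s-1},x_k).$$

The first inequality is (2) with $\sigma=1$. The second bounds the variance of the estimator at $x_k$ by $2L$ times the decrease already achieved in the epoch.

### 3.2 Acceleration without a Step Size

The other vectors in the list come from *tracks*. A track consists of a center $c$, a weighted gradient sum $G$, a total weight $W$ and a current weight $w$. It proposes the direction
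$$v=\mathrm{prox}^r_{W+w}(-G-w\tilde\mu).\tag{4}$$
If $c=0$ or $r\equiv0$, then $c+\beta v$ is the dual averaging point for step size $\beta$. Thus one search covers all step sizes, and $\beta$ appears only in the analysis.

**Algorithm 1 (SVRG-RS)**

**Input:** the number of epochs $S$ and the epoch length $m\ge2$.

**Initialize:** $\tilde x^0=0$, and a main track $(c,G,W,w)=(0,0,0,m^{-1/2})$.

For $s=1,\dots,S$:

1. Set $x_0=\tilde x^{s-1}$ and $\tilde\mu=\nabla f(\tilde x^{s-1})$.
2. *Case of SC only:* for every $j\ge0$ such that $2^j$ divides $s-1$, restart auxiliary track $j$ at $(\tilde x^{s-1},0,0,1)$.
3. For $k=1,\dots,m$:
   - Obtain $x_k$ from (3), using $x_{k-1}$, $\tilde x^{s-1}$, and the vectors $c,v$ of every track.
   - Draw $i_k$ uniformly from $[n]$ and set $g_k=\widetilde\nabla f_{i_k}(x_k)$.
   - In every track, set $G\leftarrow G+wg_k$ and $W\leftarrow W+w$.
4. Set $\tilde x^s=x_m$. In every track, set $w\leftarrow\sqrt{w^2+w}$.

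**Output:** $\tilde x^S$.

In the non-SC case, each search has three coefficients. In the SC case, all auxiliary tracks with $2^j\ge s$ coincide, so a search has $O(\log(s+1))$ coefficients. All tracks share their gradients, and an epoch uses at most $n+2m$ of them.

### 3.3 Computing Coefficients for Lasso and Ridge Regression

Let $f(x)=\|Ax-b\|^2/(2n)+\lambda_1\|x\|^2/2$ and $r=\lambda_2\|\cdot\|_1$. Then (4) is soft thresholding, and (3) is the problem $\min_{\theta\ge0}\frac12\theta^TH\theta-h^T\theta$, where
$$H_{jl}=\tfrac1n\langle Aa_j,Aa_l\rangle+\lambda_1\langle a_j,a_l\rangle,\qquad h_j=\tfrac1nb^TAa_j-\lambda_2\|a_j\|_1.$$
With three coefficients, it is solved by checking eight supports. After precomputing $b^TA$ and a thin SVD of $A$, such a search costs $O(d\,\mathrm{rank}A)$ operations, like an exact search in [1]. For general losses, a search may require passes over the data, so our gradient bounds are not bounds on running time.

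## 4 Convergence Analysis

Write $\Delta_s=\mathbb E[F(\tilde x^s)]-F^*$. All proofs are in the Supplementary Material.

### 4.1 Convergence Property for SC Problems

We begin with a bound for a single track.

**Theorem 1.** Suppose Assumption 1 holds. Consider a track with $c=0$ or $r\equiv0$ that starts in epoch $a+1$ and runs for $T$ epochs with weights $w_1,\dots,w_T$. For every $\beta>0$,
$$\sum_{t=1}^T\Big[(w_t+\beta Lw_t^2)\Delta_{a+t}-\beta Lw_t^2\Delta_{a+t-1}\Big]\le\frac{\mathbb E\|x^*-c\|^2}{2\beta m}.\tag{5}$$
In particular, with $w_{T+1}^2=w_T^2+w_T$,
$$w_{T+1}^2\Delta_{a+T}\le w_1^2\Delta_a+\frac{L\,\mathbb E\|x^*-c\|^2}{2m}.\tag{6}$$

**Corollary 1 (SC).** Under Assumptions 1 and 2, the SC version satisfies
$$\Delta_S\le\min\big\{\rho^S,\,2^{-\lfloor S/T\rfloor}\big\}\Delta_0,\qquad\rho=\frac2{1+\sqrt{1+m/\kappa}},$$
for some positive integer $T<8\sqrt{1+\kappa/m}$.

With $m=n$, the gradient complexity is $O((n+\sqrt{n\kappa})\log(\Delta_0/\epsilon))$. For the epoch length $m=57\kappa$ discussed in [1], we obtain $\rho<1/4$, compared with the bound of about $1/2$ stated there.

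### 4.2 Convergence Property for Non-SC Problems

**Theorem 2 (Non-SC).** Suppose Assumption 1 holds, and let $s_0=\lceil\log_2\log_2m\rceil$. For every $S\ge s_0$,
$$\Delta_S\le\frac{9LR^2}{m(S-s_0+1)^2}.$$

With $m=n$, the gradient complexity is $O(n\log\log n+\sqrt{nLR^2/\epsilon})$.

### 4.3 Lower Bound for Step-Size Rules

**Definition 2.** Let $r\equiv0$. A *step-size method* starts at $\tilde x^0=0$. In epoch $s$ it sets $x_0=\tilde x^{s-1}$ and
$$x_k=x_{k-1}-\eta_k\widetilde\nabla f_{i_k}(x_{k-1}),\qquad k=1,\dots,m.$$
The indices $i_k$ and real steps $\eta_k$ are arbitrary, provided that every step satisfies (2). The next snapshot is any point in the span of the component gradients at previously visited points such that $F(\tilde x^s)\le\frac1m\sum_{k=1}^mF(x_k)$.

The snapshot may thus be the last iterate, the average iterate, or the minimizer of $F$ over the entire span.

**Theorem 3.** Let $n$ be even, $m,S\ge1$, $\sigma\in(0,1]$ and $L,R>0$. Put $M=m(1+\ln m)$. There is a problem satisfying Assumption 1, with $r\equiv0$, $d=16S$ and $\|x^*\|=R$, on which every run of every step-size method has
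$$F(\tilde x^S)-F^*\ge\frac{\sqrt\sigma\,LR^2}{7000\sqrt M\,S^2}.$$
For methods with $F(\tilde x^s)\le F(x_m)$ in every epoch, one may take $M=m$.

An epoch costs $\Theta(n+m)$ gradients, and $(n+m)/M^{1/4}\ge n^{3/4}/(1+\ln n)^{1/4}$ for every $m$. For fixed $\sigma$, step-size methods therefore need $\widetilde\Omega(n^{3/4}\sqrt{LR^2/\epsilon})$ gradients, whatever their epoch length.

The obstruction is that sufficient decrease charges every squared movement in a direction of high curvature to the objective. In our example, a sampled gradient cannot advance a new slow coordinate without moving a high-curvature coordinate much further. In the sum $G$ used by SVRG-RS, these unwanted movements can cancel before any step is taken.

## 5 Extensions and Implementations

Shang et al. [1] save work by searching in only a fraction of the iterations. Mini-batches give a comparable saving here.

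**Corollary 2.** Suppose Assumption 1 holds and $n\ge2$. Modify the non-SC version of Algorithm 1 as follows.

- Take $m=\lceil\sqrt n\rceil$ and initial weight $w=1/m$.
- Let $g_k$ average $m$ independent SVRG estimates at $x_k$.
- For $k\ge2$, replace $\tilde\mu$ in (4) by $g_{k-1}$.

Then Property 1 still holds, and for $S\ge s_0=\lceil\log_2\log_2(m^2)\rceil$,
$$\Delta_S\le\frac{27LR^2}{n(S-s_0+1)^2}.$$

The order of the gradient complexity is unchanged, and the total number of searches is $O(\sqrt n\log\log n+\sqrt{LR^2/\epsilon})$.

## 6 Conclusions & Future Work

Enforcing sufficient decrease through the SVRG step size has a polynomial cost. Enforcing it by rescaling retains the accelerated gradient complexity and removes the need for tuning. This gives a precise form to the distinction suggested in [1], although our method rescales three vectors where SVRG-SD rescales one.

We do not know whether the exponent $3/4$ is sharp. Theorem 3 concerns single-sample SVRG directions and does not cover other estimators. Inexact searches, general regularizers and an empirical comparison are also left for future work.

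# Supplementary Material

## Appendix A: Proofs of Property 1 and Theorem 1

Let $\Phi_k$ be the optimal value of the search that produces $x_k$, and define $\gamma_k(u)=\langle\nabla f(x_k),u\rangle+r(u)$.

**Lemma 1.** We have $F(x_k)\le\Phi_k$, and $\gamma_k(a_j)\ge0$ for every listed vector $a_j$. Moreover, for all $u$,
$$F(u)=\Phi_k+D(u,x_k)+\gamma_k(u).\tag{7}$$

*Proof.* Convexity and homogeneity give $r(x_k)\le\sum_j\theta_jr(a_j)$, which proves the first claim. The optimality conditions of (3) are $\gamma_k(a_j)\ge0$ and $\theta_j\gamma_k(a_j)=0$. Summing the equalities gives $\Phi_k=f(x_k)-\langle\nabla f(x_k),x_k\rangle$, which is equivalent to (7). ∎

Property 1 follows by taking $u=x_{k-1}$ and $u=\tilde x^{s-1}$ in (7) and applying (1).

Now fix a track and $\beta>0$. Define
$$\Psi(G,W)=\max_u\Big\{-\langle G,u\rangle-Wr(u)-\frac{\|u-c\|^2}{2\beta}\Big\},$$
$$P=\Psi(G,W)+\langle G,x^*\rangle+Wr(x^*)+\frac{\|x^*-c\|^2}{2\beta}.$$
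Taking $u=x^*$ shows that $P\ge0$. When the track starts, $P=\|x^*-c\|^2/(2\beta)$. Let $\mathbb E_k$ denote expectation conditional on everything before $g_k$ is sampled.

**Lemma 2.** Suppose (4) uses, in place of $\tilde\mu$, any vector $h_k$ known before step $k$. If $\mathbb E_kg_k=\nabla f(x_k)$, then the potential $P^+$ after the step satisfies
$$\mathbb E_kP^+\le P-w\,[F(x_k)-F^*]+\frac{\beta w^2}2\mathbb E_k\|g_k-h_k\|^2.$$

*Proof.* The maximizer defining $\Psi(G+wh_k,W+w)$ is $z=c+\beta v$. This is immediate if $r\equiv0$. If $c=0$, it follows by substituting $u=\beta u'$ and using homogeneity. In both cases, Lemma 1 gives
$$\gamma_k(z)=\gamma_k(c)+\beta\gamma_k(v)\ge0.$$

By strong concavity, the maximand at any $u$ is at most its maximum minus $\|u-z\|^2/(2\beta)$. Adding $-w\langle g_k-h_k,u\rangle$ and maximizing over $u$ yields
$$\Psi(G+wg_k,W+w)\le\Psi(G+wh_k,W+w)-w\langle g_k-h_k,z\rangle+\frac{\beta w^2}2\|g_k-h_k\|^2.$$
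Using $z$ as a candidate in $\Psi(G,W)$ gives
$$\Psi(G+wh_k,W+w)\le\Psi(G,W)-w\langle h_k,z\rangle-wr(z).$$
The point $z$ is fixed before $g_k$ is sampled. Combining the two bounds therefore gives
$$\mathbb E_kP^+\le P-w\gamma_k(z)+w\gamma_k(x^*)+\frac{\beta w^2}2\mathbb E_k\|g_k-h_k\|^2.$$
Finally, (7) implies $\gamma_k(x^*)\le F^*-\Phi_k\le F^*-F(x_k)$. ∎

*Proof of Theorem 1.* Take $h_k=\tilde\mu$. By Property 1,
$$\mathbb E_k\|g_k-\tilde\mu\|^2=2LQ(\tilde x^{s-1},x_k)\le2L\,[F(\tilde x^{s-1})-F(x_k)].$$
Property 1 also gives $F(x_k)\ge F(\tilde x^s)$ throughout epoch $s$. Let $P_s$ be the potential at the end of that epoch. Summing Lemma 2 over its $m$ steps gives
$$\mathbb EP_s+m(w+\beta Lw^2)\Delta_s\le\mathbb EP_{s-1}+m\beta Lw^2\Delta_{s-1}.$$
Summing over epochs and using $P\ge0$ proves (5). For $\beta=1/L$, the sum telescopes because $w_{t+1}^2=w_t^2+w_t$. This proves (6). ∎

## Appendix B: Proofs of Corollary 1 and Theorem 2

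The weights satisfy
$$w_{t+1}\ge\sqrt{w_t},\qquad w_{t+1}-w_t=\frac1{1+\sqrt{1+1/w_t}}.\tag{8}$$
The increment exceeds $1/3$ when $w_t\ge1/2$, and exceeds $2/5$ when $w_t\ge1$.

*Proof of Corollary 1.* Put $q=\kappa/m$. An auxiliary track that starts in epoch $a+1$ has $c=\tilde x^a$, so $\mathbb E\|x^*-c\|^2\le2\Delta_a/\mu$.

Track $0$ restarts in every epoch. With $b=\beta L$, inequality (5) becomes
$$(1+b)\Delta_s\le(b+q/b)\Delta_{s-1}.$$
Choose $b=q+\sqrt{q^2+q}$. Then $b^2+q=2q(1+b)$, so the contraction factor is $2q/b=\rho$.

Next, choose $T=2^j$ with $4\sqrt{1+q}\le T<8\sqrt{1+q}$. For track $j$, (8) gives $w_{T+1}^2\ge(2T/5)^2\ge2(1+q)$. By (6), $\Delta_{a+T}\le\Delta_a/2$ whenever $T$ divides $a$. Since $\Delta_s$ is nonincreasing, the second bound follows. ∎

*Proof of Theorem 2.* The function $\theta\mapsto f(\theta x^*)+\theta r(x^*)$ is minimized over $\theta>0$ at $1$. Hence $\langle\nabla f(x^*),x^*\rangle+r(x^*)=0$, and
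$$\Delta_0=D(0,x^*)\le LR^2/2.$$
Applying (6) to the main track gives $w_{S+1}^2\Delta_S\le LR^2/m$. By (8), $w_{s_0+1}\ge m^{-2^{-s_0-1}}\ge1/2$, and consequently $w_{S+1}\ge(S-s_0+1)/3$. ∎

## Appendix C: Proof of Theorem 3

The construction starts from a chain of coordinates [18] with insensitive zones, as in [6]. We attach a high-curvature coordinate to each link. Definition 2 and the ratio $(F-F^*)/(LR^2)$ are invariant under scaling of the variable and the objective, so it suffices to treat one pair $(L,R)$.

**The instance.** Set $N=8S$ and $\tau^2=\frac15\sqrt{\sigma/M}$. Write $x=(u,y)\in\mathbb R^N\times\mathbb R^N$ and $u_{N+1}=0$. Define
$$\ell_j(x)=y_j+\tau(u_j-u_{j+1}-1),\qquad j=1,\dots,N.$$
Half of the components are of type I and half are of type II:
$$f_{\rm I}(x)=\frac12\sum_{j=1}^N[\ell_j(x)]_+^2-\frac{\tau^2}4u_1,\qquad f_{\rm II}(x)=\frac12\|y\|^2-\frac{\tau^2}4u_1.$$
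Both are convex. The linear part of $(\ell_j)_j$ has squared operator norm at most $1+4\tau^2\le2$, so we take $L=2$.

With $d_j=u_j-u_{j+1}$, we have $F(x)=\sum_j\psi(d_j,y_j)$, where
$$\psi(d,y)=\tfrac14[y+\tau(d-1)]_+^2+\tfrac14y^2-\tfrac14\tau^2d.$$
This function is coercive and vanishes at $(0,0)$. Its minimum is $-3\tau^2/8$, attained at $(2,-\tau/2)$. Since $N\ge8$,
$$F(0)-F^*=\frac{3N\tau^2}8,\qquad R^2=4\sum_{j=1}^Nj^2+\frac{N\tau^2}4\le2N^3.\tag{9}$$

**Links become active one at a time.** Call link $j$ *active* at $x$ if $\ell_j(x)>0$. List all snapshots and inner iterates in the order visited. At each point, let $J$ be the largest index that has been active so far, including at that point. At the origin, $J=0$. Define
$$V_J=\{(u,y):\ u_j=0\text{ for }j>J+1,\ \ y_j=0\text{ for }j>J\}.$$

Suppose a new point lies in $V_{J'}$, where $J'$ is the previous value of $J$. Then $\ell_j=-\tau$ there for all $j\ge J'+2$, so $J\le J'+1$. Both component gradients at this point lie in $V_J$. The next point is a linear combination of earlier points and gradients, so it also lies in $V_J$. By induction, these statements hold throughout the run.

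**Further links require movement in $y$.** Fix epoch $s$, and let $J_0$ be the value of $J$ at $\tilde x^{s-1}$. The snapshot terms of the estimator lie in $V_{J_0}$. Let $e_k$ be the norm of the change of $y$ in step $k$.

Suppose that $J$ reaches some $j\ge J_0+2$ during the inner loop. Let it first equal $j-1$ at $x_a$ and first equal $j$ at $x_b$. Since $x_a\in V_{j-2}$, we have $u_j=0$ at $x_a$. Since $x_b\in V_{j-1}$ and $\ell_j(x_b)>0$, we have $u_j>1$ at $x_b$.

For $a<k\le b$, link $j$ is inactive at $x_{k-1}$. The snapshot terms contribute nothing to coordinates $u_j$ and $y_{j-1}$. There are two cases.

- For a type I sample, these coordinates of the estimator are $-\tau[\ell_{j-1}(x_{k-1})]_+$ and $[\ell_{j-1}(x_{k-1})]_+$, respectively.
- For a type II sample, the $u_j$ coordinate is zero.

In either case, whatever $\eta_k$ is, step $k$ changes $u_j$ by at most $\tau e_k$ in absolute value. Hence $\tau\sum_{a<k\le b}e_k>1$.

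These intervals are disjoint for different $j$. Allowing one further increase for link $J_0+1$ and one for the new snapshot, epoch $s$ increases $J$ by at most
$$2+\tau\sum_{k=1}^me_k.\tag{10}$$

**Sufficient decrease limits this movement.** Let $\delta_k=F(x_{k-1})-F(x_k)$. The type II components alone give $Q(x_{k-1},x_k)\ge e_k^2/8$. Thus (2) implies $e_k^2\le8\delta_k/\sigma$.

Put $E_s=F(\tilde x^{s-1})-F(\tilde x^s)$. The snapshot condition gives $E_s\ge\sum_k\frac{m-k+1}m\delta_k$. By the Cauchy–Schwarz inequality,
$$\Big(\sum_{k=1}^m\sqrt{\delta_k}\Big)^2\le E_s\sum_{k=1}^m\frac m{m-k+1}\le ME_s.$$
If $F(\tilde x^s)\le F(x_m)$, then $E_s\ge\sum_k\delta_k$, and the final bound holds with $M=m$.

By (9), $\sum_sE_s\le3N\tau^2/8=3S\tau^2$. Summing (10) over the epochs gives
$$J\le2S+\tau\sqrt{\frac{8M}\sigma}\sum_{s=1}^S\sqrt{E_s}\le2S+\tau^2S\sqrt{\frac{24M}\sigma}\le3S.$$

**Conclusion.** The final snapshot lies in $V_{3S}$. At least $N-3S-1\ge N/2$ of its pairs $(d_j,y_j)$ therefore equal $(0,0)$. Each such pair contributes $3\tau^2/8$ to the gap. Using (9),
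$$\frac{F(\tilde x^S)-F^*}{LR^2}\ge\frac{3N\tau^2/16}{4N^3}=\frac{3\sqrt{\sigma/M}}{20480\,S^2}\ge\frac{\sqrt{\sigma/M}}{7000\,S^2}.\qquad∎$$

## Appendix D: Proof of Corollary 2

Property 1 does not depend on the track directions, so it still holds. Within epoch $s$, set $g_0=\tilde\mu$ and $\xi_k=g_k-\nabla f(x_k)$. Then $\xi_0=0$. Since $\mathbb E_k\xi_k=0$,
$$\mathbb E\|g_k-g_{k-1}\|^2\le\mathbb E\|\xi_k\|^2+2\,\mathbb E\|\xi_{k-1}\|^2+2\,\mathbb E\|\nabla f(x_k)-\nabla f(x_{k-1})\|^2.$$
Independence within a batch and Property 1 give
$$\mathbb E\|\xi_k\|^2\le\frac{2L}m\,\mathbb E\,Q(\tilde x^{s-1},x_k)\le\frac{2L}m(\Delta_{s-1}-\Delta_s).$$
Jensen's inequality and Property 1 give
$$\|\nabla f(x_k)-\nabla f(x_{k-1})\|^2\le2L\,[F(x_{k-1})-F(x_k)].$$
Therefore $\sum_k\mathbb E\|g_k-g_{k-1}\|^2\le10L(\Delta_{s-1}-\Delta_s)$.

Summing Lemma 2 with $h_k=g_{k-1}$ now proves (5) and (6) with $L$ replaced by $5L/m$. Since $w_1=1/m$ and $\Delta_0\le LR^2/2$,
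$$w_{S+1}^2\Delta_S\le\frac{3LR^2}{m^2}\le\frac{3LR^2}n.$$
As in Appendix B, (8) gives $w_{S+1}\ge(S-s_0+1)/3$, which completes the proof. ∎
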